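# Approximation by Finite Mixtures Whose Parameters Do Not Depend on the Component Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite location-scale mixtures of any probability density function (pdf) $g\in\mathcal C_0$ are known to approximate a target pdf $f$ in several modes, with weights, locations and scales that are chosen after $g$ is given. We study whether they can be chosen from $f$ alone. For every $f$, we construct one sequence of parameters that gives convergence in $\mathcal L_1$ and almost everywhere for all pdfs $g$. For no $p\in(1,\infty]$ is there a sequence that gives $\mathcal L_p$ convergence for all $g\in\mathcal C_0$. If $f\in\mathcal C_0$, and $g$ must also lie below a multiple of a positive, continuous, radially decreasing envelope, then such a sequence exists exactly when the envelope is integrable. Almost everywhere convergence for all $g\in\mathcal C_0$ forces the weight on each octave of scales to tend to zero. We also find the exact minimax $\mathcal L_1$ error over a dominated class of component pdfs. In dimension two or more, shears that tend to the identity restore $\mathcal L_p$ convergence, for $1<p<\infty$ and $f,g\in\mathcal L_p$.

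## 1 Introduction

A pdf is a Borel function $f:\mathbb R^n\to[0,\infty)$ with $\int f=1$. Integrals, null sets and the norms $\|\cdot\|_p$ refer to Lebesgue measure $\lambda$, unless another measure is named. Given weights $c_1,\dots,c_m\ge0$ that sum to one, locations $\mu_i\in\mathbb R^n$ and scales $\sigma_i>0$, we call

$$Tg(x)=\sum_{i=1}^m \frac{c_i}{\sigma_i^{n}}\,g\Big(\frac{x-\mu_i}{\sigma_i}\Big)\tag{1}$$

an $m$-component *mixing operator*. For a fixed pdf $g$, the functions $Tg$ form the class $\mathcal M_m^g$ of $m$-component location-scale mixtures.

We write $\mathcal C_b$, $\mathcal C_0$ and $\mathcal C_c$ for the continuous functions that are bounded, vanish at infinity, and have compact support, respectively. The smooth members of $\mathcal C_c$ form $\mathcal C_c^\infty$. The Wiener algebra is

$$\mathcal W=\Big\{g\in\mathcal C_0:\sum_{z\in\mathbb Z^n}\ \sup_{z+[0,1]^n}|g|<\infty\Big\}.$$

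It contains the class $\mathcal V$ of those $g\in\mathcal C_0$ with $|g(x)|\le\beta(1+|x|)^{-n-\theta}$ for some $\beta,\theta>0$.

Nestoridis, Schmutzhard and Stefanopoulos [14] proved approximation theorems for $g\in\mathcal W$ with signed weights, and Bacharoglou [1] treated univariate normal mixtures. Nguyen, Nguyen, Chamroukhi and McLachlan [17] passed from $\mathcal W$ to $\mathcal C_0$, with nonnegative weights.

**Theorem 1** (Nguyen et al., 2020, Thm. 5). *Let $f$ and $g$ be pdfs, with $g\in\mathcal C_0$. In each of the following modes, some sequence $h_m\in\mathcal M_m^g$ converges to $f$:*

- (a) *uniformly, if $f\in\mathcal C_0$;*
- (b) *uniformly on a given compact set, if $f\in\mathcal C_b$;*
- (c) *in $\mathcal L_p$, if $1<p<\infty$ and $f\in\mathcal L_p$;*
- (d) *almost everywhere;*
- (e) *$\nu$-almost everywhere, for a given $\sigma$-finite Borel measure $\nu$;*
- (f) *in $\mathcal L_1$, if $f$ is continuous and $g\in\mathcal V$.*

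The sequel [16] extends (b) to all continuous $f$ and $g$. It also proves $\mathcal L_p$ convergence for $1\le p<\infty$, $f\in\mathcal L_p$ and bounded $g$. Rates for $g\in\mathcal L_p$, under moment and smoothness assumptions, are given in [15].

In these results the parameters depend on $g$. For instance, the mesh of the Riemann sums in [17] is set by the modulus of continuity of $g$. Yet the convolutions that these sums discretize converge to $f$ in $\mathcal L_p$ for every pdf $g$, when $f\in\mathcal L_p$ and $p<\infty$. One may therefore hope to exchange the quantifiers in Theorem 1, and to obtain mixing distributions that approximate $f$ whatever the shape of the components.

The closest earlier result that we know of is due to Bui and Laugesen [3]. They average lattice sums over many scales, with coefficients that are local averages of $f$. Their sums converge in $\mathcal L_1$ for every pdf $g$. They converge in $\mathcal L_p$, for $f\in\mathcal L_p$ and $p<\infty$, when the periodization of $g$ is locally in $\mathcal L_p$. This does not decide whether other parameters could dispense with a tail condition when $p>1$. Almost everywhere convergence is delicate even on the circle: Riemann sums of an integrable function converge along dyadic meshes (Jessen [10]), but may diverge along the full sequence (Rudin [18]).

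We show that, over $\mathcal C_0$, the quantifiers can be exchanged in modes (d) and (f), and cannot in general be exchanged in (a), (b), (c) or (e). The lower bounds allow arbitrary weights, locations and scales, and any number of components.

Section 2 states and proves the main theorem, and Section 3 discusses its consequences. The standard facts that we use are collected in the Appendix.

## 2 Main result

A *scheme* is a sequence $\{T_m\}$ in which $T_m$ is an $m$-component mixing operator, with parameters $c_{m,i},\mu_{m,i},\sigma_{m,i}$. It is *consistent for $f$* if $\|T_mg-f\|_1\to0$ for every pdf $g\in\mathcal C_c^\infty$. An *envelope* is a bounded continuous function $w:\mathbb R^n\to(0,\infty)$, and

$$\mathcal K_w=\{g\in\mathcal C_0:\ g\text{ is a pdf, and }g\le\beta w\text{ for some }\beta>0\}.$$

The choice $w\equiv1$ gives all pdfs in $\mathcal C_0$.

**Theorem 2** (Main result). *Let $f$ be a pdf. There is a scheme, depending only on $f$, with the following two properties.*

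**(a)** *For every pdf $g$, $T_mg\to f$ in $\mathcal L_1$ and almost everywhere.*

**(b)** *For every pdf $g\in\mathcal W$, the convergence holds in $\mathcal L_p$ if $1<p<\infty$ and $f\in\mathcal L_p$, uniformly if $f\in\mathcal C_0$, and uniformly on compact sets if $f\in\mathcal C_b$.*

*Now let $w$ be an envelope with $\int w=\infty$, and let $\{T_m\}$ be any scheme.*

**(c)** *If the scheme is consistent for $f$, then there is a smooth $g\in\mathcal K_w$ such that*
$$\limsup_{m\to\infty}\|T_mg\|_{\mathcal L_p(B)}=\infty$$
*for every $p\in(1,\infty]$ and every ball $B$ with $\int_Bf>0$.*

**(d)** *If the scheme is consistent for $f$ and*
$$\limsup_{m\to\infty}\ \sup_{t>0}\sum_{i:\ t\le\sigma_{m,i}\le2t}c_{m,i}>0,$$
*then there is a smooth $g\in\mathcal K_w$ with $\limsup_mT_mg=\infty$ on a set of positive measure.*

**(e)** *Let $\nu$ be a $\sigma$-finite Borel measure that gives positive mass to some $\lambda$-null Borel subset of $\{f>0\}$. Then $T_mg\to f$ fails to hold $\nu$-almost everywhere, for some smooth $g\in\mathcal K_w$.*

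*Finally, fix a pdf $g_0$ and $M>1$, and let $\mathcal G$ be the class of all pdfs $g\le Mg_0$.*

**(f)** *With the infimum taken over mixing operators with any number of components,*
$$\inf_T\ \sup_{g\in\mathcal G}\|Tg-f\|_1=2\Big(1-\frac1M\Big).$$

**(g)** *If $n\ge2$, there are operators*
$$R_mg(x)=\sum_{i=1}^m\frac{c_{m,i}}{\sigma_m^n}\,g\Big(\frac{A_{m,i}^{-1}(x-\mu_{m,i})}{\sigma_m}\Big),$$
*depending only on $f$, with weights as in (1), $\det A_{m,i}=1$ and $\max_i\|A_{m,i}-I\|\to0$, such that $\|R_mg-f\|_p\to0$ whenever $1<p<\infty$, $g$ is a pdf and $f,g\in\mathcal L_p$. If $g_0\in\mathcal L_2$, then also $\sup_{g\in\mathcal G}\|R_mg-f\|_1\to0$.*

The norm convergence in (a) and (b) is of the kind known from [3], and we include it to match the lower bounds. The new assertions are the almost everywhere convergence in (a), and parts (c)–(g).

### 2.1 Technical preliminaries

Let $\mathbb G$ be the group, under composition, of the maps $\gamma(y)=a_\gamma y+b_\gamma$ with $a_\gamma>0$ and $b_\gamma\in\mathbb R^n$. We call $a_\gamma$ the *ratio* of $\gamma$. For $F,\Delta\subset\mathbb G$, put $F\Delta=\{\gamma\delta:\gamma\in F,\delta\in\Delta\}$. We write $\#F$ for cardinality.

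The *component maps* of (1) are $\tau_i(y)=\sigma_iy+\mu_i$. We apply $T$ to general functions as well as to pdfs. It is positive, preserves integrals, and is a contraction on $\mathcal L_1$. The value $Tu(x)$ depends only on the values of $u$ at the points $\tau_i^{-1}(x)$. A *partial* mixing operator retains a nonempty subset of the terms of (1).

The lower bounds rest on the amenability of $\mathbb G$ as a discrete group. The first lemma constructs the usual Følner sets [7], with an added control on the ratios. The use of almost invariant sets to build counterexamples is familiar from ergodic theory; see [4].

**Lemma 1.** *Let $\Delta\subset\mathbb G$ be finite and nonempty.*

1. *For each $\epsilon>0$, there is a finite nonempty $F\subset\mathbb G$ with $\#(F\Delta)\le(1+\epsilon)^2\#F$.*
2. *If the ratios in $\Delta$ lie in $[1,2]$, there is a finite nonempty $F\subset\mathbb G$, with ratios in $[1,2)$, such that $\#(F\Delta)\le8\,\#F$.*

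*Proof.* Let $D$ be a finite nonempty subset of an abelian group. Its $k$-fold sumset has at most $(k+1)^{\#D}$ elements, so these sumsets cannot grow by a factor greater than $1+\epsilon$ at every step. Hence some finite nonempty $P$ satisfies $\#(P+D)\le(1+\epsilon)\#P$.

Choose such a $P\subset\mathbb R$ for $D=\{\log_2a_\delta:\delta\in\Delta\}$. Then choose such a $P'\subset\mathbb R^n$ for $D'=\{2^sb_\delta:s\in P,\delta\in\Delta\}$. The set $F=\{y\mapsto2^sy+b:s\in P,b\in P'\}$ satisfies
$$\#(F\Delta)\le\#(P+D)\,\#(P'+D'),$$
which proves the first claim.

For the second, take $\epsilon=1$ and modify $P$ before choosing $P'$. Put $P_j=P\cap[j,j+1)$ for $j\in\mathbb Z$. As $D\subset[0,1]$, we have $P_j+D\subset[j,j+2)$, and so
$$\sum_j\#(P_j+D)\le2\,\#(P+D)\le4\sum_j\#P_j.$$
Some nonempty $P_j$ therefore has $\#(P_j+D)\le4\,\#P_j$. Replace $P$ by $P_j-j$. ∎

Fix $\alpha\in(0,1]$ and $\eta>0$. Divide $\mathbb R^n$ into half-open grid cubes of side $\eta$, and retain each cube independently with probability $\alpha$. Let $\Sigma$ be the union of the retained cubes. For finite $H\subset\mathbb G$, put
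$$\Sigma[H]=\{y:\gamma(y)\in\Sigma\text{ for some }\gamma\in H\}.$$

**Lemma 2.** *For every $h\in\mathcal L_1$, as $\eta\to0$,*
$$\int_{\Sigma[H]}h\ \longrightarrow\ \big(1-(1-\alpha)^{\#H}\big)\int h\quad\text{in probability.}$$

*Proof.* Two distinct members of $\mathbb G$ agree at no more than one point. Thus, for almost every pair $(y,y')$, the $2\,\#H$ points $\gamma(y),\gamma(y')$ with $\gamma\in H$ are distinct. They lie in distinct cubes once $\eta$ is small. The events $y\in\Sigma[H]$ and $y'\in\Sigma[H]$ are then independent, each with probability $1-(1-\alpha)^{\#H}$. By Fubini's theorem and dominated convergence, the mean of the integral has the stated limit, and its variance tends to zero. ∎

The next lemma removes most of the mass of a function, while leaving its mixtures unchanged on a set of controlled size.

**Lemma 3.** *Let $f$ be a pdf, and let $v\in\mathcal C_c^\infty$ be nonnegative and nonzero. Let $T^1,\dots,T^N$ be partial mixing operators, let $G_1,\dots,G_N$ be Borel sets, and let $0<\rho\le1/N$. If $N>1$, assume that the scales of $T^j$ lie in $[t_j,2t_j]$, where $t_{j+1}\le t_j/2$. Then there are $u\in\mathcal C_c^\infty$ and a Borel set $E$ with*
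$$0\le u\le v,\qquad\int u\le10\rho\int v,\qquad\int_Ef\ge\frac\rho4\sum_{j=1}^N\int_{G_j}f,$$
*such that each $x\in E$ belongs to some $G_j$ for which $T^ju(x)=T^jv(x)$.*

*Proof.* If $N=1$, set $t_1=1$. Put $\psi_j(x)=x/t_j$. Let $\Delta$ consist of all $\psi_j\tau$, where $j\le N$ and $\tau$ is a component map of $T^j$. Lemma 1 gives $F$ with $\#(F\Delta)\le8\,\#F$. When $N>1$ we use its second part. The ratios in $F\psi_j$ then lie in $[1/t_j,2/t_j)$, so the sets $F\psi_j$ are pairwise disjoint.

Take $\alpha=\rho/\#F$, and define
$$A=\Sigma[F\Delta],\qquad E=\bigcup_j\big(G_j\cap\Sigma[F\psi_j]\big).$$
Since $\gamma\psi_j=\gamma(\psi_j\tau)\tau^{-1}$, we have
$$x\in\Sigma[F\psi_j]\ \Longrightarrow\ \tau^{-1}(x)\in A\ \text{ for every component map }\tau\text{ of }T^j.\tag2$$

By Lemma 2, $\int_Av$ tends in probability to a limit that is at most $8\rho\int v$.

For $I\subset\{1,\dots,N\}$, let $X_I$ be the set of points that belong to $G_j$ exactly when $j\in I$. Within $X_I$, the set $E$ coincides with $\Sigma[\bigcup_{j\in I}F\psi_j]$. Hence $\int_Ef$ tends in probability to
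$$\sum_I\big(1-(1-\alpha)^{\#I\,\#F}\big)\int_{X_I}f\ \ge\ \sum_I\frac{\rho\,\#I}2\int_{X_I}f=\frac\rho2\sum_j\int_{G_j}f.$$
Here we used $1-e^{-s}\ge s/2$ on $[0,1]$. For small $\eta$, we can therefore fix a realization in which $\int_Av\le9\rho\int v$ and $\int_Ef$ obeys the required bound.

The set $A$ is a locally finite union of cubes, so its boundary is null. Lemma 9 gives a smooth $0\le\chi\le1$, equal to one on $\overline A\cap\operatorname{supp}v$, with $\int\chi v\le10\rho\int v$. Then $u=\chi v$ agrees with $v$ on $A$, and (2) gives the last assertion. ∎

For an envelope $w$ and $k\in\mathbb N$, let
$$\mathcal U_k=\{u\in\mathcal C_c^\infty:\ 0\le u\le2^{-k}w,\ \ u(x)=0\text{ for }|x|\le k\}.$$

**Lemma 4.** *Suppose that $\int w=\infty$. Each $\mathcal U_k$ contains functions with any prescribed positive integral. If $u_k\in\mathcal U_k$ are not all zero and $\int u_k\le10\cdot2^{-k}$, then $g=\kappa\sum_ku_k$ is a smooth member of $\mathcal K_w$, for some $\kappa>0$.*

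*Proof.* The positive continuous function $2^{-k}w$ has infinite integral over $\{|x|>k\}$. Approximate it from below on a large annulus by a member of $\mathcal U_k$, and multiply by a constant at most one. This proves the first claim.

The series $\sum_ku_k$ is locally finite, integrable and bounded by $w$. It converges uniformly because $w$ is bounded. Its sum is thus smooth and in $\mathcal C_0$, and we normalize it. ∎

The positive result (a) needs a maximal inequality. For $T$ as in (1), put $T^*\chi(y)=\sum_ic_i\chi(\tau_i(y))$, so that $\int\chi\,Tu=\int u\,T^*\chi$.

The proof below selects sets from the last stage backwards, as do the covering arguments for ergodic theorems on amenable groups [11]. Those theorems concern measure-preserving actions, which ours is not. Their ratio versions can fail even for abelian groups [9]. The additional term $v$ in the threshold below avoids this difficulty.

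**Lemma 5.** *Let $S_1,S_2,\dots$ be mixing operators. Suppose that*
$$|S_k^*\chi(\tau(y))-S_k^*\chi(y)|\le2^{-k}\tag3$$
*for all $y$, all Borel $\chi$ with $0\le\chi\le1$, and all component maps $\tau$ of $S_1,\dots,S_{k-1}$. For nonnegative Borel $u,v\in\mathcal L_1$ and $t>0$, put $A_k=\{S_ku>t(v+S_kv)\}$. Then*
$$\int_{\bigcup_kA_k}v\le\frac3t\int u.$$

*Proof.* Fix $K$ and set $H_K=0$. For $k=K,\dots,1$, define
$$E_k=A_k\cap\{H_k\le1\},\qquad H_{k-1}=H_k+S_k^*\mathbf 1_{E_k}.$$
Thus $H_k=\sum_{k<l\le K}S_l^*\mathbf 1_{E_l}$.

We claim that every $H_k\le3$, and argue by downward induction. If $S_k^*\mathbf 1_{E_k}(y)=0$, then $H_{k-1}(y)=H_k(y)$. Otherwise, $\tau(y)\in E_k$ for some component map $\tau$ of $S_k$. By (3),
$$H_k(y)\le H_k(\tau(y))+\sum_{l>k}2^{-l}\le2,$$
and so $H_{k-1}(y)\le3$.

Every point of $A_k\setminus E_k$ has $H_0>1$. Consequently,
$$\int_{\bigcup_{k\le K}A_k}v\le\sum_k\int_{E_k}v+\int vH_0=\sum_k\int_{E_k}(v+S_kv)\le\frac1t\sum_k\int_{E_k}S_ku=\frac1t\int uH_0.$$
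Use $H_0\le3$ and let $K\to\infty$. ∎

Part (g) rests on an expansion property of shears. The idea of obtaining expansion from shears acting on Fourier frequencies is due to Margulis [13] and Gabber and Galil [8]. Spectral gaps for group elements near the identity are established, in great generality for simple Lie groups, in [2]. For our purpose, an explicit family suffices.

Let $n\ge2$ and $N\in\mathbb N$, and let $q>N$ be prime. For $j=1,\dots,N$, put
$$d_j=(j,-1,0,\dots,0)^\top,\qquad e_j=(1,j,\dots,j^{n-1})^\top,\qquad B_j=I+q^{-1}d_je_j^\top.$$
Since $e_j^\top d_j=0$, we have $\det B_j=1$ and $B_j^{-1}=I-q^{-1}d_je_j^\top$. Write $\mathbb B(z,r)$ for an open ball, and let
$$\Omega=\bigcup_{z\in\mathbb Z^n\setminus\{0\}}\mathbb B\Big(z,\frac1{4q}\Big).$$

**Lemma 6.** *If every $B_j$ has operator norm at most $2$, then for all $G\in\mathcal L_2$,*
$$\Big\|\frac1N\sum_{j=1}^NG\circ B_j\Big\|_{\mathcal L_2(\Omega)}\le2\sqrt{\frac nN}\,\|G\|_2.$$

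*Proof.* For nonzero $z\in q^{-1}\mathbb Z^n$, let $\operatorname{ord}z$ be the largest integer $s$ such that $z\in q^s\mathbb Z^n$. For either choice of sign, we claim that
$$\operatorname{ord}(B_j^{\pm1}z)<\operatorname{ord}z\quad\text{for all but at most }n-1\text{ values of }j,\tag4$$
where the definition of $\operatorname{ord}$ is used on $q^{-2}\mathbb Z^n$ as well.

To see this, scale $z$ so that $\operatorname{ord}z=0$. Then $j\mapsto e_j^\top z$ is a nonzero polynomial modulo $q$, of degree at most $n-1$. As $q>N$, it has at most $n-1$ roots among $1,\dots,N$. For every other $j$, the second coordinate of $B_j^{\pm1}z$ is not an integer. This proves (4).

For $z\in\mathbb Z^n\setminus\{0\}$, call $(z,j)$ *descending* if $\operatorname{ord}(B_jz)<\operatorname{ord}z$. By (4), each $z$ occurs in at most $n$ pairs that are not descending. Each $\zeta$ equals $B_jz$ for at most $N$ pairs. By (4) for the inverses, at most $n$ of these are descending.

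For $\zeta\in q^{-1}\mathbb Z^n$, let $a(\zeta)$ be the $\mathcal L_2$ norm of $G$ on $\mathbb B(\zeta,1/(2q))$. These balls are disjoint, so $\sum_\zeta a(\zeta)^2\le\|G\|_2^2$. The $\mathcal L_2$ norm of $G\circ B_j$ on $\mathbb B(z,1/(4q))$ is at most $a(B_jz)$. Separating the two kinds of pair and applying the Cauchy–Schwarz inequality gives
$$\sum_{z\ne0}\Big(\sum_ja(B_jz)\Big)^2\le2N\sum_{\text{descending}}a(B_jz)^2+2n\sum_{\text{others}}a(B_jz)^2\le4nN\|G\|_2^2.$$
Divide by $N^2$. ∎

### 2.2 Proof of Theorem 2(a) and Theorem 2(b)

*Construction.* Let $f_k$ be the smooth pdfs of Lemma 7, which vanish for $|x|>k+1$. Put $J_0=1$ and $L_0=0$. Inductively, choose an integer $J_k\ge2^{k+2}J_{k-1}$ so large that
$$\|f_k(\cdot-y)-f_k\|_1+\|f_k(\cdot-y)-f_k\|_\infty\le2^{-k-1}\quad\text{for }|y|\le(k+n)2^{-J_k}.\tag5$$
Set $L_k=L_{k-1}+2J_k+k$. Let $[z]_k$ be obtained by rounding each coordinate of $z$ down to a multiple of $2^{-L_k}$. Define
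$$S_kg(x)=\frac1{J_k}\sum_{j=J_k+1}^{2J_k}\int f_k(z)\,2^{jn}g\big(2^j(x-[z]_k)\big)\,dz.$$
This is a mixing operator, because $[z]_k$ takes finitely many values on the support of $f_k$.

Choose $m_1<m_2<\cdots$ with $m_k$ at least the number of components of $S_k$. For $m_k\le m<m_{k+1}$, let $T_m$ be $S_k$, padded with zero weights. The operators with $m<m_1$ are arbitrary. It suffices to prove the assertions for $\{S_k\}$.

*Convergence in norm.* The substitution $z=x-2^{-j}y$ gives
$$S_kg(x)=\frac1{J_k}\sum_j\int f_k(x-2^{-j}y)\,g(y+e)\,dy,\tag6$$
where $e=2^j(z-[z]_k)\in[0,2^{-k}]^n$ depends on $k,j,x,y$. Put $g^\sharp(y)=\sup_{e\in[0,1]^n}|g(y+e)|$, which is integrable if $g\in\mathcal W$. Minkowski's inequality yields
$$\|S_kg\|_p\le\|f_k\|_p\,\|g^\sharp\|_1,\qquad1\le p\le\infty.\tag7$$

First let $g\in\mathcal C_c$, not necessarily a pdf. By (6),
$$\Big|S_kg-f_k\int g\Big|\le\epsilon_kf_k+r_k,$$
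where
$$\epsilon_k=\int\sup_{e\in[0,2^{-k}]^n}|g(y+e)-g(y)|\,dy,\qquad r_k(x)=\frac1{J_k}\sum_j\int|f_k(x-2^{-j}y)-f_k(x)|\,g^\sharp(y)\,dy.$$
Uniform continuity gives $\epsilon_k\to0$. Once $g^\sharp$ vanishes for $|y|>k$, (5) gives $\|r_k\|_p\le2^{-k}\|g^\sharp\|_1$ for $p=1,\infty$, and hence for all $p$. Therefore $S_kg\to f\int g$ in each mode in which Lemma 7 gives $f_k\to f$. This includes convergence almost everywhere.

The $S_k$ are contractions on $\mathcal L_1$, in which $\mathcal C_c$ is dense. This proves the $\mathcal L_1$ assertion of (a).

If $g\in\mathcal W$, multiplication by continuous cutoffs gives $g'\in\mathcal C_c$ with $\|(g-g')^\sharp\|_1$ arbitrarily small, by dominated convergence. Apply (7) to $g-g'$, and use the boundedness of $\|f_k\|_p$. This proves (b).

*Almost invariance.* We verify (3). A component map of an earlier stage has the form $\tau(y)=2^{-i}y+b$, where
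$$0<i\le2J_{k-1},\qquad b\in2^{-L_{k-1}}\mathbb Z^n,\qquad|b|\le k+n.$$
For $j\le2J_k$, the vector $2^{-j}b$ lies in $2^{-L_k}\mathbb Z^n$. Thus $[z]_k+2^{-j}b=[z+2^{-j}b]_k$, and
$$S_k^*\chi(\tau(y))=\frac1{J_k}\sum_{j=J_k+1}^{2J_k}\int f_k(z-2^{-j}b)\,\chi\big([z]_k+2^{-j-i}y\big)\,dz.$$
By (5), replacing $f_k(z-2^{-j}b)$ by $f_k(z)$ changes this expression by at most $2^{-k-1}$. What remains is the average that defines $S_k^*\chi(y)$, with its range of indices shifted by $i$. Its terms lie in $[0,1]$, so the shift changes it by at most $i/J_k\le2^{-k-1}$. Hence (3) holds.

*Convergence almost everywhere.* Let $g$ be any pdf, and put $\Lambda=\limsup_k|S_kg-f|$. Fix $0\le v\in\mathcal C_c$ and $t>0$. Choose $g'\in\mathcal C_c$ such that $u=|g-g'|$ has $\int u\le t^2$.

Almost everywhere, $S_kg'\to f\int g'$ and $S_kv\to f\int v$. Outside the set $\bigcup_kA_k$ of Lemma 5, it follows that almost everywhere
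$$\Lambda\le\limsup_kS_ku+t^2f\le t\Big(v+f\int v\Big)+t^2f.$$
The excluded set has measure at most $3t$ with respect to $v\,d\lambda$. Take $t=2^{-l}$ for $l\in\mathbb N$ and apply the Borel–Cantelli lemma. We obtain $\Lambda=0$ almost everywhere on $\{v>0\}$. As $v$ is arbitrary, (a) is proved. ∎

### 2.3 Proof of Theorem 2(c)

List the balls with rational centre, rational radius and positive $f$-mass as $O_1,O_2,\dots$, with each ball repeated infinitely often. Fix $k$, and put $p_k=1+1/k$. Choose $b\in(0,1)$ so that the set $Z=O_k\cap\{b\le f\le1/b\}$ has mass $a=\int_Zf>0$.

Given $L>1$, use Lemma 4 to choose $v\in\mathcal U_k$ with $\int v=L$. Consistency gives $T_mv\to Lf$ in $\mathcal L_1$. Hence, for some $m_k>k$, the set
$$G=Z\cap\{T_{m_k}v\ge Lf/2\}$$
has $\int_Gf\ge a/2$.

Apply Lemma 3 to $T_{m_k}$ and $G$, with $N=1$ and $\rho=2^{-k}/L$. We obtain $u_k\in\mathcal U_k$ with $\int u_k\le10\cdot2^{-k}$, and a set $E\subset G$ such that
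$$\lambda(E)\ge b\int_Ef\ge\frac{ab}{2^{k+3}L},\qquad T_{m_k}u_k\ge\frac{Lb}2\ \text{ on }E.$$
Therefore
$$\int_{O_k}(T_{m_k}u_k)^{p_k}\ge\frac{ab}{2^{k+3}}\Big(\frac b2\Big)^{p_k}L^{1/k}.$$
The numbers $a$ and $b$ do not depend on $L$. We may thus take $L$ so large that
$$\|T_{m_k}u_k\|_{\mathcal L_{p_k}(O_k)}\ge k\,(1+\lambda(O_k)).$$
By Hölder's inequality, $\|T_{m_k}u_k\|_{\mathcal L_p(O_k)}\ge k$ for all $p\in[p_k,\infty]$.

Let $g=\kappa\sum_ku_k$, as in Lemma 4, so that $T_{m_k}g\ge\kappa T_{m_k}u_k$. Every ball $B$ with $\int_Bf>0$ contains $O_k$ for infinitely many $k$. Since $p_k\to1$, the conclusion follows for every $p>1$. ∎

### 2.4 Proof of Theorem 2(d)

There are $c>0$ and infinitely many $m$ for which the scales in some interval $[t_m,2t_m]$ carry weight at least $c$. We consider only these $m$. Let $T_m'$ be the partial operator formed by the terms with such scales.

First, $t_m\to0$. Otherwise, $t_m\ge t>0$ along a subsequence. Given $\epsilon>0$, choose a pdf $v\in\mathcal C_c^\infty$ with $t^{-n}\|v\|_\infty\le\epsilon$. Along that subsequence,
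$$c\le\int T_m'v\le\int\min(T_mv,\epsilon)\longrightarrow\int\min(f,\epsilon).$$
This is impossible for small $\epsilon$.

Fix $k$, take $v\in\mathcal U_k$ with $\int v=k$, and put $G_m=\{T_m'v\ge ckf/2\}$. Then
$$ck\le\int T_m'v\le\frac{ck}2+\int_{G_m}T_mv\le\frac{ck}2+k\int_{G_m}f+\|T_mv-kf\|_1.$$
Hence $\int_{G_m}f\ge c/3$ for large $m$. Select $N=k2^k$ such indices, all greater than $k$, so that each selected $t_m$ is at most half of the preceding one.

Apply Lemma 3 to the corresponding $T_m'$ and $G_m$, with $\rho=1/N$. We obtain $u_k\in\mathcal U_k$ with $\int u_k\le10\cdot2^{-k}$, and a set $E_k$ such that
$$\int_{E_k}f\ge\frac c{12},\qquad\sup_{m>k}T_mu_k\ge\frac{ckf}2\ \text{ on }E_k.$$
The points that belong to infinitely many $E_k$ form a set of $f$-mass at least $c/12$. At each such point with $f>0$, the pdf $g=\kappa\sum_ku_k$ has $\limsup_mT_mg=\infty$. ∎

### 2.5 Proof of Theorem 2(e)

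By $\sigma$-finiteness and the inner regularity of finite Borel measures, there is a compact $\lambda$-null set $Z\subset\{f>0\}$ with $0<\nu(Z)<\infty$. Suppose that $T_mg\to f$, $\nu$-almost everywhere, for every smooth $g\in\mathcal K_w$.

For each $k$, choose $v\in\mathcal U_k$ with $\int v=k$. The supposition applies to $v/k$, so some $m_k>k$ satisfies
$$\nu\big(Z\cap\{T_{m_k}v<kf/2\}\big)\le2^{-k}.$$
The union of the sets $\tau^{-1}(Z)$, over the component maps $\tau$ of $T_{m_k}$, is compact and $\lambda$-null. By Lemma 9, some $u_k\in\mathcal U_k$ agrees with $v$ on this union and has $\int u_k\le2^{-k}$. Thus $T_{m_k}u_k=T_{m_k}v$ on $Z$.

By the Borel–Cantelli lemma, $T_{m_k}u_k\to\infty$, $\nu$-almost everywhere on $Z$. The same is true of $T_{m_k}g$ for $g=\kappa\sum_ku_k$, which is a contradiction. ∎

### 2.6 Proof of Theorem 2(f)

For $g\in\mathcal G$, we have $Tg_0\ge Tg/M$. Both $Tg$ and $Tg_0$ are pdfs, so
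$$\|Tg-Tg_0\|_1=2\int(Tg-Tg_0)_+\le2(1-1/M).$$
By (a), $\|Tg_0-f\|_1$ can be made arbitrarily small. This proves the upper bound.

For the lower bound, fix $T$ and $\epsilon>0$. Let $\Delta$ be the set of component maps of $T$, and take $F$ from the first part of Lemma 1. Define $\alpha$ and $s$ by
$$1-(1-\alpha)^{\#(F\Delta)}=\frac1M,\qquad s=1-(1-\alpha)^{\#F}.$$
The function $x\mapsto1-(1-\alpha)^x$ is concave and vanishes at zero. Since $\#F\le\#(F\Delta)\le(1+\epsilon)^2\#F$, we have $s\ge(1+\epsilon)^{-2}/M$.

Put $u=Mg_0\mathbf 1_{\Sigma[F\Delta]}$ and $E=\Sigma[F]$. As in (2), $Tu=MTg_0$ on $E$. Some $g\in\mathcal G$ has $\|g-u\|_1=|\int u-1|$: we normalize $u$ if $\int u\ge1$, and otherwise add a suitable fraction of $Mg_0-u$. For this $g$,
$$\|Tg-f\|_1\ge2\int_E(Tg-f)\ge2\int_E(MTg_0-f)-2\Big|\int u-1\Big|.$$
By Lemma 2, the right-hand side tends in probability to $2s(M-1)$ as $\eta\to0$. The supremum over $\mathcal G$ is therefore at least $2(1+\epsilon)^{-2}(1-1/M)$. Let $\epsilon\to0$. ∎

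### 2.7 Proof of Theorem 2(g)

We construct one operator $R^{(k)}$ for each $k$, and reindex as in Section 2.2. It depends on $N\in\mathbb N$, a prime $q>N$ and a mesh $h\in(0,1/k]$, chosen in that order. We take $q$ large enough that the matrices of Lemma 6 satisfy $\|B_j-I\|\le1/k$.

With $A_j=B_j^\top$ and $f_k$ as in Lemma 7, put
$$Q_kg(x)=\frac1N\sum_{j=1}^Nk^ng(kA_j^{-1}x),\qquad\Phi_k(x)=h^{-n}\int_{x+[0,h]^n}f_k,$$
$$R^{(k)}g(x)=\sum_{\mu\in h\mathbb Z^n}h^n\Phi_k(\mu)\,Q_kg(x-\mu).$$
The weights $h^n\Phi_k(\mu)$ are nonnegative, sum to one, and vanish for all but finitely many $\mu$. Thus $R^{(k)}$ has the required form.

Let $D_kg=R^{(k)}g-\Phi_k\star Q_kg$, where $\star$ denotes convolution. Write $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i\,x\cdot\xi}dx$. By Lemma 10,
$$\widehat{D_kg}(\xi)=\Theta(\xi)\,\frac1N\sum_j\hat g(B_j\xi/k),\qquad\Theta(\xi)=\sum_{z\in\mathbb Z^n\setminus\{0\}}\hat\Phi_k(\xi-z/h).$$
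The function $\Theta$ is the difference of the Fourier transforms of two probability measures, so $|\Theta|\le2$.

Also, $|\hat\Phi_k(\xi)|\le|\hat f_k(\xi)|\le C|\xi|^{-n-1}$, where $C$ depends only on $f_k$. If $h\xi\notin\Omega$, it follows that
$$|\Theta(\xi)|\le Ch^{n+1}\sum_{z\ne0}|h\xi-z|^{-n-1}\le C'h^{n+1},$$
where $C'$ depends only on $f_k$, $q$ and $n$. On the set where $h\xi\in\Omega$, we apply Lemma 6 to $G=\hat g(\cdot/(hk))$. Plancherel's theorem now gives
$$\|D_kg\|_2\le k^{n/2}\Big(4\sqrt{n/N}+C'h^{n+1}\Big)\|g\|_2\qquad(g\in\mathcal L_2).$$

Choose $N$, $q$ and $h$ so that $D_k$ has norm at most $2^{-k}$ on $\mathcal L_2$. Its norms on $\mathcal L_1$ and $\mathcal L_\infty$ are at most $2$ and $2k^n$. By Lemma 11, its norm on $\mathcal L_p$ tends to zero for each $p\in(1,\infty)$.

For a pdf $g$, we have $\Phi_k\star Q_kg=f_k\star\omega_k$, where $\omega_k$ is the convolution of $Q_kg$ with the uniform pdf on $[-h,0]^n$. Since $\|A_j\|\le2$ and $h\le1/k$, the pdfs $\omega_k$ concentrate at the origin. If $f\in\mathcal L_p$ and $1\le p<\infty$, Lemma 7 yields
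$$\|f_k\star\omega_k-f\|_p\le\|f_k-f\|_p+\|f\star\omega_k-f\|_p\to0.\tag8$$
Together with the bound on $D_k$, this proves the first assertion.

Now let $g_0\in\mathcal L_2$, and let $g^{(k)}\in\mathcal G$ be an arbitrary sequence. Since $g^{(k)}\le Mg_0$, the corresponding $\omega_k$ still concentrate at the origin, and (8) holds with $p=1$. Moreover, $\|D_kg^{(k)}\|_2\le2^{-k}M\|g_0\|_2$. Hence $R^{(k)}g^{(k)}\to f$ in measure, and then in $\mathcal L_1$ by Lemma 8. As the sequence was arbitrary, the convergence is uniform over $\mathcal G$. ∎

## 3 Comments and discussion

### 3.1 Relationship to Theorem 1

In Theorem 1, the tail condition $g\in\mathcal V$ is imposed only for $\mathcal L_1$ convergence. When the parameters may not depend on $g$, the position is reversed: $p=1$ is the only exponent for which no tail condition is needed.

In [17], almost everywhere convergence is deduced from uniform convergence, so the argument given there covers $f\in\mathcal C_0$. The general case can be obtained from [16] by passing to a subsequence that depends on $g$. Theorem 2(a) supplies one sequence for all $g$, without continuity or boundedness.

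The mixtures constructed in [17] have at most two distinct scales, one of which must carry half of the weight or more. By Theorem 2(d) and Lemma 8, no scheme of that form converges almost everywhere for all pdfs in $\mathcal C_0$, however fine its partitions are. The averaging over many scales in Section 2.2 is therefore necessary.

### 3.2 The tail condition is sharp

**Corollary 1.** *Let $f\in\mathcal C_0$ be a pdf, let $1<p\le\infty$, and let the envelope $w$ be a nonincreasing function of $|x|$. A scheme with $\|T_mg-f\|_p\to0$ for all $g\in\mathcal K_w$ exists if and only if $\int w<\infty$.*

*Proof.* If $w$ is integrable, radial monotonicity gives $\mathcal K_w\subset\mathcal W$, and Theorem 2(b) applies. Conversely, such a scheme is consistent by Lemma 8, and $\|T_mg\|_p$ is bounded for each $g\in\mathcal K_w$. Theorem 2(c) then excludes $\int w=\infty$. ∎

In particular, one scheme serves all pdfs in $\mathcal V$, but none does so if $\theta=0$ is admitted in the definition of $\mathcal V$. It is shown in [17] that $\mathcal C_0$ contains pdfs outside $\mathcal W$. Our results show that the extension from $\mathcal W$ to $\mathcal C_0$ forces the parameters to depend on $g$.

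### 3.3 Kernel density estimates

Let $X_1,X_2,\dots$ be independent observations from $f$. The weights $1/m$, the locations $X_1,\dots,X_m$ and a common bandwidth $\sigma_m$ define a random scheme. If $\sigma_m\to0$ and $m\sigma_m^n\to\infty$, then $T_mg\to f$ in $\mathcal L_1$ almost surely, for each pdf $g$ [5]. By separability and the contraction property, this holds almost surely for all $g$ at once.

Parts (c) and (d) show that this simultaneous statement extends neither to $\mathcal L_2$ nor to almost everywhere convergence. It fails even among smooth kernels with $|x|^ng(x)\to0$, as we see by taking $w(x)=(1+|x|)^{-n}/\log(2+|x|)$. The exceptional kernels depend on the sample.

### 3.4 Matrix scales

The proof of Theorem 2(e) uses only that the component maps are invertible and affine. It therefore applies to mixtures with arbitrary scale matrices. Taking $\nu$ to be a point mass in $\{f>0\}$ shows that part (g) cannot be extended to uniform convergence for $f,g\in\mathcal C_0$. The restriction $n\ge2$ is also necessary. When $n=1$, a matrix of determinant one is the identity, and part (c) applies.

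## A Technical results

**Lemma 7.** *Let $f$ be a pdf.*

1. *If the pdfs $\omega_k$ satisfy $\int_{|x|>\delta}\omega_k\to0$ for every $\delta>0$, then $f\star\omega_k\to f$ in $\mathcal L_p$, whenever $1\le p<\infty$ and $f\in\mathcal L_p$.*
2. *There are pdfs $f_k\in\mathcal C_c^\infty$, vanishing for $|x|>k+1$, that converge to $f$ almost everywhere. They converge in $\mathcal L_p$ if $1\le p<\infty$ and $f\in\mathcal L_p$, uniformly if $f\in\mathcal C_0$, and boundedly and uniformly on compact sets if $f\in\mathcal C_b$.*

**Lemma 8** (Scheffé). *If pdfs $h_m$ converge to a pdf $f$ almost everywhere or in measure, then $\|h_m-f\|_1\to0$.*

**Lemma 9.** *For compact $K\subset\mathbb R^n$ and $\epsilon>0$, there is $\chi\in\mathcal C_c^\infty$ with $0\le\chi\le1$, $\chi=1$ on $K$, and $\int_{\mathbb R^n\setminus K}\chi<\epsilon$.*

**Lemma 10** (Poisson summation). *For $\Phi\in\mathcal C_c^\infty$ and $h>0$,*
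$$\sum_{\mu\in h\mathbb Z^n}h^n\Phi(\mu)e^{-2\pi\mathrm i\,\mu\cdot\xi}=\sum_{z\in\mathbb Z^n}\hat\Phi(\xi-z/h).$$

**Lemma 11** (Riesz–Thorin). *Suppose that a linear operator has norms at most $K_0$ and $K_1$ on the complex spaces $\mathcal L_{p_0}$ and $\mathcal L_{p_1}$. If $0<s<1$ and $1/p=(1-s)/p_0+s/p_1$, then its norm on $\mathcal L_p$ is at most $K_0^{1-s}K_1^s$.*

## B Sources of results

The first part of Lemma 7 is [12, Thm. 9.3.3]. For the second, restrict $f$ to $\mathbb B(0,k)$, normalize, and convolve with a standard mollifier of radius $1/k$; then apply [6, Thms. 8.14 and 8.15]. For the finitely many $k$ at which the restriction has no mass, use the mollifier itself.

Lemma 8 follows from $\|h_m-f\|_1=2\int(f-h_m)_+$ and dominated convergence. Lemma 9 combines outer regularity with the smooth Urysohn lemma [6, 8.18]. For Lemmas 10 and 11, see [6, 8.32] and [6, 6.27].

## References

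1. A. G. Bacharoglou. Approximation of probability distributions by convex mixtures of Gaussian measures. *Proc. Amer. Math. Soc.* 138 (2010), 2619–2628.
2. R. Boutonnet, A. Ioana and A. Salehi Golsefidy. Local spectral gap in simple Lie groups and applications. *Invent. Math.* 208 (2017). arXiv:1503.06473.
3. H.-Q. Bui and R. S. Laugesen. Affine systems that span Lebesgue spaces. *J. Fourier Anal. Appl.* 11 (2005), 533–556.
4. A. del Junco and J. Rosenblatt. Counterexamples in ergodic theory and number theory. *Math. Ann.* 245 (1979), 185–197.
5. L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11 (1983), 896–904.
6. G. B. Folland. *Real Analysis: Modern Techniques and Their Applications*, 2nd ed. Wiley, 1999.
7. E. Følner. On groups with full Banach mean value. *Math. Scand.* 3 (1955), 243–254.
8. O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* 22 (1981), 407–420.
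9. M. Hochman. On the ratio ergodic theorem for group actions. *J. London Math. Soc.* 88 (2013). arXiv:1208.1002.
10. B. Jessen. On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.* 35 (1934), 248–251.
11. E. Lindenstrauss. Pointwise theorems for amenable groups. *Invent. Math.* 146 (2001), 259–295.
12. B. Makarov and A. Podkorytov. *Real Analysis: Measures, Integrals and Applications*. Springer, 2013.
13. G. A. Margulis. Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9 (1973), 71–80.
14. V. Nestoridis, S. Schmutzhard and V. Stefanopoulos. Universal series induced by approximate identities and some relevant applications. *J. Approx. Theory* 163 (2011), 1783–1797.
15. H. D. Nguyen, T. T. Nguyen, J. Westerhout and X. Guo. Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.
16. T. T. Nguyen, F. Chamroukhi, H. D. Nguyen and G. J. McLachlan. Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. *Comm. Statist. Theory Methods* 52 (2023). arXiv:2008.09787.
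17. T. T. Nguyen, H. D. Nguyen, F. Chamroukhi and G. J. McLachlan. Approximation by finite mixtures of continuous density functions that vanish at infinity. *Cogent Math. Stat.* 7 (2020), 1750861.
18. W. Rudin. An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* 15 (1964), 321–324.
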